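\documentclass[10pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\Prod}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{restatement}[2]
 {\par\medskip\noindent\textbf{#1~\ref{#2} (restated).}\itshape}{\par\medskip}

\title{\textbf{Function approximation with vanishing entanglement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
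\noindent
A two-qubit data re-uploading circuit needs entangling gates to approximate a function that is not a product of functions of its two inputs. We ask how entangled its state must become. If the state is never entangled, the model function is a product. Any positive allowance, however, makes the model universal, and we determine the optimal rates. For every continuous target that is not a product, and every sufficiently small fixed error, the least peak entanglement of a circuit with $m$ two-qubit gates is $\Theta(2^{-m})$. With $T$ gates in total, including the encoding gates, it is $T^{-2+o(1)}$. If the cumulative entangling power is also kept bounded, it is $\Theta(1/T)$. Beating this last rate therefore requires more entangling power. The lower bounds use that the input domain is connected. The constructions fold a curve on the Bloch sphere into a small ball and unfold it by entangling gates that act only on product states.
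\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Data re-uploading circuits alternate between gates that encode a classical input and trainable gates~\cite{PerezSalinas}. Their outputs are trigonometric polynomials~\cite{Schuld}, and for functions of one variable a single qubit is universal~\cite{Yu}. When two inputs are encoded on different qubits, the qubits have to interact. Shaya and Pira~\cite{ShayaPira} made this quantitative. They showed that the distance of the model function from the product functions is at most the cumulative entangling power of the gates, and that the model is universal when this power is unrestricted.

The power of a gate is the entanglement that it would create from the most favorable state. A given circuit may never visit that state. A lower bound on the power therefore leaves open whether entanglement itself is needed. We study the \emph{peak entanglement} of a circuit, the largest entanglement of its state over all inputs and all intermediate steps, and ask how small it can be for a given target.

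Earlier work gives reasons to expect that it can be small. Van den Nest~\cite{VandenNest} showed that universal quantum computation is possible with little entanglement. His circuits compute in a branch of small amplitude, which shrinks the output signal together with the entanglement. This is not available when the expectation value itself must approximate the target. Gemmer and Mahler~\cite{GemmerMahler} showed that a weakly entangled system acts on its partner as an effective potential, and Layden, Mart\'in-Mart\'inez and Kempf~\cite{Layden} used many short interactions with a repeatedly reset actuator to control a system almost unitarily. In a circuit with $T$ gates, short interactions lead to peak entanglement of order $1/T$. The entanglement of the states of quantum learning models, and the effect of deleting their entangling gates, have been studied numerically~\cite{Ballarin,Bowles}. We know of no earlier lower bound on the peak entanglement needed for a target function, and of no construction that improves on $1/T$.

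An example shows how to do exponentially better. Suppose that the second qubit is in the state $R_y(z(x_1))\ket0$, where $z$ is a zigzag between $0$ and $p$. Reflecting every other valley about the level $p$ gives a zigzag between $0$ and $2p$. One controlled gate performs this reflection, if the first qubit is $\ket1$ over the chosen valleys and $\ket0$ over the others. Since the first qubit depends continuously on $x_1$, it must pass through superpositions. We let it do so only at the crests, where the second qubit lies on the axis of the reflection. No entanglement arises. After $n$ steps a zigzag of height $2^{-n}$ has become a ramp of height one. But the initial zigzag is within $2^{-n}$ of the constant state $\ket0$, and unitary gates do not amplify this difference. The same circuit therefore works on $\ket{00}$, with peak entanglement at most $2^{-n}$.

\paragraph{Main contributions.}
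We write $m$ for the number of two-qubit gates, $L$ for the number of encoding calls, $P_E$ for the cumulative entangling power and $\eta$ for the peak entanglement.
\begin{enumerate}[leftmargin=*,itemsep=4pt,topsep=3pt]
\item \textbf{Lower bounds.} The distance of a model function from the product functions is at most $\eta+30\eta\min\{2^m,\,mL,\,me^{2P_E}\}$ (Theorem~\ref{thm:lower}). At fixed depth, no number of two-qubit gates can bring the required entanglement to zero (Proposition~\ref{prop:depth}).
\item \textbf{Each two-qubit gate halves the entanglement.} Every continuous target can be approximated with $\log_2(1/\eta)+O(1)$ two-qubit gates (Theorem~\ref{thm:halving}). Only the additive constant depends on the target and the error. For targets that are not products, the leading term is optimal.
\item \textbf{Quadratic decay in the circuit size.} The bound $\eta=\Omega(1/(mL))$ is attained, up to an arbitrarily small loss in the exponent, whenever $m$ is a power of $L$ not exceeding $L$ (Theorem~\ref{thm:tradeoff}). As a result, even the entanglement summed over all steps of the circuit can be made arbitrarily small.
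\end{enumerate}
Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[t]
\centering
\caption{Least peak entanglement needed to approximate a continuous target $g$ within a fixed uniform error $0<\varepsilon<\dist(g,\Prod)$, where $\Prod$ is the class of product functions (Corollary~\ref{cor:rates}). The lower bounds are the three parts of Theorem~\ref{thm:lower}.}
\label{tab:rates}
\medskip
\begin{tabular}{llll}
\toprule
Restriction on the circuit & Peak entanglement & Construction & Thm.\\
\midrule
$m+L\le T$ and $P_E$ bounded & $\Theta(1/T)$ & short interactions & \ref{thm:weak}\\
$m+L\le T$ & $T^{-2+o(1)}$ & sliding and unfolding & \ref{thm:tradeoff}\\
at most $m$ two-qubit gates & $\Theta(2^{-m})$ & unfolding & \ref{thm:halving}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:framework} fixes the model and defines peak entanglement. Section~\ref{sec:lower} states the lower bounds. Sections~\ref{sec:universal} and~\ref{sec:size} describe the matching constructions, and Section~\ref{sec:discussion} discusses their scope. Complete proofs follow in the appendices.

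\section{Framework and notation}
\label{sec:framework}

\subsection{The two-qubit model}
We use the model of Ref.~\cite[Sec.~5]{ShayaPira}. Write $R_a(t)=e^{-\ii t\sigma_a/2}$ and $R_{ZZ}(\gamma)=e^{-\ii\gamma Z\otimes Z/2}$. A circuit acts on $\ket{00}$ and consists of constant local gates $U\otimes V$, gates $R_{ZZ}(\gamma_1),\ldots,R_{ZZ}(\gamma_m)$, and $L_i$ encoding gates $R_z(x_i)$ on qubit $i$, in any order. The input $x_i$ ranges over a nondegenerate compact interval $I_i$ of length at most $\pi$. After a change of basis and of the input variable, this covers all three encodings of Ref.~\cite{ShayaPira}.

The model function $f(x_1,x_2)$ is the final expectation value of $Z\otimes Z$. The depth is $L=L_1+L_2$, and the size is $T=m+L$. Adjacent constant local gates can be merged, so there are at most $T+1$ of them. The cumulative entangling power is $P_E=\sum_j|\sin\gamma_j|$.

A \emph{target} is a continuous function $g:I_1\times I_2\to[-1,1]$. The class $\Prod$ consists of the products $g_1(x_1)g_2(x_2)$ of continuous functions with values in $[-1,1]$. Distances between functions are uniform. Since $\Prod$ is closed~\cite[Theorem~3]{ShayaPira}, every target outside it has $\dist(g,\Prod)>0$. Vectors carry the Euclidean norm and matrices the operator norm.

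\subsection{Peak entanglement}
We measure entanglement by the generalized robustness, the measure that also defines $P_E$. For a pure two-qubit state it is twice the product of the Schmidt coefficients~\cite{VidalTarrach,Steiner}, that is,
\begin{equation}
 E(\psi)=2\,|\psi_{00}\psi_{11}-\psi_{01}\psi_{10}|=|\psi^{\mathsf T}(Y\otimes Y)\psi|.
\label{eq:E}
\end{equation}
We use the same formula for vectors that are not normalized. Local gates do not change $E$, and the second expression gives
\begin{equation}
 |E(\psi)-E(\varphi)|\le(\|\psi\|+\|\varphi\|)\,\|\psi-\varphi\|.
\label{eq:lipschitz}
\end{equation}
If $\psi_j(x_1,x_2)$ is the state after the first $j$ gates, the \emph{peak entanglement} of the circuit is
\[
 \eta=\max_j\ \max_{(x_1,x_2)\in I_1\times I_2}E\bigl(\psi_j(x_1,x_2)\bigr).
\]

Entanglement cannot hide inside a gate. Up to local gates we may assume $0<\gamma\le\pi/2$. We have $E(R_{ZZ}(t)\psi)=2|d(t)|$, where
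\begin{equation}
 d(t)=e^{-\ii t}\psi_{00}\psi_{11}-e^{\ii t}\psi_{01}\psi_{10}
 =\frac{\sin(\gamma-t)\,d(0)+\sin t\,d(\gamma)}{\sin\gamma}.
\label{eq:during}
\end{equation}
For $0\le t\le\gamma$ the two coefficients are nonnegative and add up to at most $\sqrt2$. If the gates are run in continuous time, the entanglement therefore never exceeds $\sqrt2\,\eta$.

\subsection{Ideal circuits}
\label{sec:ideal}
In an \emph{ideal circuit} we also allow rotations $R_y(h(x_i))$ and $R_z(h(x_i))$ on qubit $i$, with a smooth angle $h$. We say that $h$ has \emph{scale} $K\ge1$ if $\|h^{(j)}\|_\infty\le A_jK^j$ for all $j\ge0$. Here and in the $O(\cdot)$ notation, constants may depend on the target, the error and fixed exponents, but not on the parameter that tends to zero or infinity.

\begin{lemma}[Synthesis of rotations]
\label{lem:synthesis}
Let $h$ have scale $K$ on $I_i$, and let $\delta>0$. For every $\zeta\in(0,1)$ there is a one-qubit circuit with $O(K\zeta^{-\delta})$ encoding calls that is within $\zeta$ of $R_y(h(x_i))$ on $I_i$. The same holds for $R_z(h(x_i))$.
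\end{lemma}
This is a standard consequence of quantum signal processing (Appendix~\ref{app:synthesis}). Replacing $q$ rotations in this way moves every state of the ideal circuit by at most $q\zeta$, and the entanglement is constant during each inserted one-qubit circuit. The model function and the peak entanglement thus change by at most $2q\zeta$, while $m$ and $P_E$ stay the same.

\section{Peak entanglement and product functions}
\label{sec:lower}

\begin{theorem}[Peak entanglement bounds the distance from product functions]
\label{thm:lower}
Every circuit satisfies
\begin{equation}
 \dist(f,\Prod)\le\eta+30\,\eta\,\min\bigl\{2^m,\ mL,\ me^{2P_E}\bigr\}.
\label{eq:lower}
\end{equation}
In particular, $f\in\Prod$ if $\eta=0$.
\end{theorem}

The proof in Appendix~\ref{app:lower} fixes $x_2$ and follows the curve that the Bloch vector of the second qubit traces as $x_1$ varies. Initially this curve is a point, and local gates move it rigidly. Up to an error of order $\eta$, a gate $R_{ZZ}(\gamma)$ rotates some pieces of the curve by $\gamma$ and the others by $-\gamma$. The pieces must stay attached to each other. Apart from this error, the diameter can therefore at most double. The length grows by at most $O(\eta L_1)$ per gate, because the error is controlled by trigonometric polynomials of degree $O(L_1)$.

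All three bounds become empty as $m\to\infty$. Two-qubit gates alone nevertheless do not suffice.

\begin{proposition}[Fixed depth]
\label{prop:depth}
Let $g$ be a target, $\varepsilon<\dist(g,\Prod)$ and $L_0\in\mathbb N$. There is an $\eta_0>0$ such that every circuit with $L\le L_0$ and $\|f-g\|_\infty\le\varepsilon$ has $\eta\ge\eta_0$, whatever its number of two-qubit gates.
\end{proposition}

\section{Universality with little entanglement}
\label{sec:universal}

\subsection{Short interactions}
The first construction is a unitary version of the mechanism of Refs.~\cite{GemmerMahler,Layden}. It serves as the reference for the other two.

\begin{theorem}[Bounded entangling power]
\label{thm:weak}
For every target $g$ and $\varepsilon>0$ there is a constant $P_0$ with the following property. For all sufficiently small $\nu>0$, some circuit has $\|f-g\|_\infty\le\varepsilon$, $\eta\le\nu$, $P_E\le P_0$ and $T=O(1/\nu)$.
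\end{theorem}
The circuit in Appendix~\ref{app:weak} is a product formula for $e^{-\ii hZ\otimes Y/2}$, with $h$ close to $\arccos g$. This evolution leaves the first qubit in $\ket0$ and rotates the second. By the third bound in~\eqref{eq:lower}, no circuit of bounded power has a better rate.

\subsection{Unfolding}
Strong gates give an exponential improvement in terms of $m$.

\begin{theorem}[Each two-qubit gate halves the entanglement]
\label{thm:halving}
Let $g$ be a target and $\varepsilon,\delta>0$. For all sufficiently small $\nu>0$, some circuit has $\|f-g\|_\infty\le\varepsilon$, $\eta\le\nu$,
\[
 m\le\log_2(1/\nu)+O(1)\qquad\text{and}\qquad L=O(\nu^{-1-\delta}).
\]
\end{theorem}

The example of the introduction transfers one function of $x_1$ to the second qubit. Repeating it for many terms or pieces of the target would multiply the logarithm by a constant that depends on $g$. The proof in Appendix~\ref{app:halving} needs only one unfolding. It produces a chain of arcs on the Bloch sphere whose common length $\lambda(x_2)$ depends on the second input. Each joint of this chain can be bent by a constant angle with one more two-qubit gate, again without entanglement. In the plane, changing $\lambda$ would only rescale the chain. On the sphere, a small loop turns the rest of the chain by an angle of order $\lambda^2$. We show that this effect is enough to make the height of the chain follow any continuous function of both inputs.

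\section{Circuit size}
\label{sec:size}
With $m=O(\log(1/\nu))$, the second bound in~\eqref{eq:lower} forces $L\ge\nu^{-1+o(1)}$ when $\varepsilon<\dist(g,\Prod)$. The depth in Theorem~\ref{thm:halving} is then essentially optimal. Additional two-qubit gates reduce it in proportion.

\begin{theorem}[Two-qubit gates against depth]
\label{thm:tradeoff}
Let $g$ be a target, $\varepsilon,\delta>0$ and $0<\mu\le1/2$. For all sufficiently small $\nu>0$, some circuit has $\|f-g\|_\infty\le\varepsilon$, $\eta\le\nu$,
\[
 m=O(\nu^{-\mu}),\qquad L=O(\nu^{-(1-\mu)-\delta})\qquad\text{and}\qquad P_E=O(\log(1/\nu)).
\]
\end{theorem}

Unfolding a zigzag of height $\beta$ costs about $1/\beta$ encoding calls. To save depth, the proof in Appendix~\ref{app:tradeoff} prepares a zigzag that is much higher than $\nu$. Suppose that the first qubit has polar angle $\xi$ and the second has a small polar angle proportional to $\cos(\xi-\theta)$. A sequence of weak gates that does not depend on $\xi$ can slide $\theta$ from $0$ to $\pi/2$ while the state stays almost a product. For small $\xi$ this turns a variation of order $\xi^2$ into one of order $\xi$. A bounded number of such amplification steps produces the zigzag.

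\begin{corollary}[Optimal rates]
\label{cor:rates}
Let $g$ be a target and $0<\varepsilon<\dist(g,\Prod)$. Among the circuits with $\|f-g\|_\infty\le\varepsilon$, the infimum of the peak entanglement is
\begin{enumerate}[label=(\roman*),nosep,topsep=3pt]
\item $\Theta(2^{-m})$ for circuits with at most $m$ two-qubit gates,
\item $T^{-2+o(1)}$ for circuits of size at most $T$,
\item $\Theta(1/T)$ for circuits of size at most $T$ with $P_E\le P$, for any fixed $P\ge P_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
These circuits have $\dist(f,\Prod)\ge\dist(g,\Prod)-\varepsilon>0$. The lower bounds follow from~\eqref{eq:lower}, with $mL\le T^2$ and $m\le T$. The upper bounds are Theorem~\ref{thm:halving}, Theorem~\ref{thm:tradeoff} with $\mu=1/2$ and arbitrarily small $\delta$, and Theorem~\ref{thm:weak}.
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}
Entangling power and the entanglement of the state are different requirements. A target that is not a product needs a fixed positive power~\cite{ShayaPira}, whereas any positive peak entanglement is enough. The two even compete. By~\eqref{eq:lower}, a peak entanglement below $T^{-1-c}$ with $c>0$ requires $P_E\ge(c/2)\ln T-O(1)$, so the logarithmic power in Theorem~\ref{thm:tradeoff} cannot be avoided.

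Van den Nest suggested that entanglement integrated over the repetitions of a computation may be a better measure than its value in any one state~\cite{VandenNest}. Our circuits produce the target at full amplitude and need no additional repetitions. Integrating over the gates does not restore a positive requirement either, since the circuits of Corollary~\ref{cor:rates}(ii) have $\sum_jE(\psi_j)\le T^{-1+o(1)}$.

Among the four resources considered in Ref.~\cite{ShayaPira}, this freedom is special to entanglement. Consider one qubit with a pure input state and phase encoding. A pure state of small coherence or small magic is close to one of finitely many states, so by continuity the model function is nearly constant. If the imaginarity is small both before and after the last encoding gate $R_z(x)$, then the state is close to a pole unless $x$ is close to zero. The model function is then nearly constant on either side of a small interval around zero.

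The lower bounds rest on two features of the model. The first is the connected domain. If $x_1$ takes only finitely many values, the first qubit can indicate each of them in turn by a basis state and control a rotation of the second. A fixed number of two-qubit gates then allows arbitrarily small entanglement. The second is the gate set. With SWAP as an instantaneous gate, both inputs could be encoded on one qubit, as in Ref.~\cite[App.~E.1]{ShayaPira}, and the entanglement present during the SWAP would go uncounted. Equation~\eqref{eq:during} rules this out for $R_{ZZ}$ gates.

\paragraph{Open questions.}
\begin{enumerate}[leftmargin=*,itemsep=4pt,topsep=3pt]
\item \textbf{Depth alone.} With $m$ unrestricted, the least peak entanglement at depth $L$ is positive and at most $L^{-2+o(1)}$. We have not determined its rate.
\item \textbf{Lower-order terms.} We do not know whether the $o(1)$ in Corollary~\ref{cor:rates}(ii) can be removed. The additive constant in Theorem~\ref{thm:halving} is large, and we have not optimized its dependence on $g$ and $\varepsilon$.
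\item \textbf{More inputs.} A bend is possible because the position of the joint depends only on the input of the qubit that carries the chain. With three inputs on three qubits this no longer holds in general, and the optimal number of two-qubit gates is open.
\end{enumerate}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
Appendix~\ref{app:synthesis} proves Lemma~\ref{lem:synthesis}, Appendix~\ref{app:lower} the lower bounds, and Appendices~\ref{app:weak}--\ref{app:tradeoff} the three constructions. We use repeatedly that errors in a product of unitaries add up at most linearly. All error estimates are uniform in the inputs.

\section{Synthesis of rotations}
\label{app:synthesis}
We need three known results.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt,topsep=3pt]
\item A real $2\pi$-periodic $C^\ell$ function $H$ is within $C_\ell\|H^{(\ell)}\|_\infty n^{-\ell}$ of a real trigonometric polynomial of degree at most $n$ (Jackson's theorem~\cite[Chap.~7]{DeVoreLorentz}).
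\item A nonnegative trigonometric polynomial of degree at most $n$ equals $|P(e^{\ii t})|^2$ for a polynomial $P$ of degree at most $n$ (Fej\'er--Riesz factorization).
\item An $\mathrm{SU}(2)$-valued function on $\mathbb R$ whose entries are trigonometric polynomials of degree at most $n$ is implemented by a one-qubit circuit with $2n$ encoding gates $R_z(t)$~\cite[Lemma~3]{Yu}.
\end{enumerate}
The completion step below follows Haah~\cite{Haah}.

\begin{proof}[Proof of Lemma~\ref{lem:synthesis}]
Fix an integer $\ell\ge2/\delta$. Using higher-order reflection at the endpoints and a fixed cutoff, extend $h$ to a $2\pi$-periodic $C^\ell$ function with $\|h^{(j)}\|_\infty=O(K^j)$ for $j\le\ell$. The $\ell$th derivatives of $\cos(h/2)$ and $\sin(h/2)$ are then $O(K^\ell)$. By (a), these functions are within $\zeta'=O((K/n)^\ell)$ of real trigonometric polynomials of degree at most $n$. Dividing the polynomials by $1+2\zeta'$ gives $p$ and $q$ with $0\le1-p^2-q^2=O(\zeta')$.

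By (b), $1-p^2-q^2=|P(e^{\ii t})|^2$ with $\deg P\le2n$. Let $v_1$ and $v_2$ be the real and imaginary parts of $e^{-\ii nt}P(e^{\ii t})$. The matrix
\[
 p\,\id-\ii\,(qY+v_1X+v_2Z)
\]
lies in $\mathrm{SU}(2)$, has degree at most $n$, and is within $O(\sqrt{\zeta'})$ of $R_y(h)$. Choose $n=O(K\zeta^{-2/\ell})$ and apply (c). A constant change of basis gives $R_z(h)$.
\end{proof}

\section{Lower bounds}
\label{app:lower}

\subsection{The effect of one gate}
For a pure state $\psi$, let $a,b\in\mathbb R^3$ be the Bloch vectors of the first and second qubit, and put
\[
 w=b_x+\ii b_y,\qquad \kappa=\langle Z\otimes(X+\ii Y)\rangle-a_zw.
\]
In the Schmidt bases, the matrix $\langle\sigma_i\otimes\sigma_j\rangle-a_ib_j$ is $\diag(E,-E,E^2)$ with $E=E(\psi)$. Local gates multiply it by rotations, so its norm is always $E(\psi)$. Hence
\begin{equation}
 |\kappa|\le E(\psi),\qquad|\langle Z\otimes Z\rangle-a_zb_z|\le E(\psi).
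\label{eq:connected}
\end{equation}
In the Heisenberg picture, $R_{ZZ}(\gamma)$ fixes $\id\otimes Z$ and maps $\id\otimes(X+\ii Y)$ to $e^{\ii\gamma Z}\otimes(X+\ii Y)$. Marking quantities after the gate with a plus sign, we obtain
\begin{equation}
 b_z^+=b_z,\qquad w^+=(\cos\gamma+\ii a_z\sin\gamma)\,w+\ii\kappa\sin\gamma.
\label{eq:update}
\end{equation}
The next lemma says that a strong gate creates little entanglement only if one of the qubits is near a pole.

\begin{lemma}
\label{lem:pole}
If $\psi$ and $R_{ZZ}(\gamma)\psi$ both have entanglement at most $\eta$, then
\begin{equation}
 |\sin\gamma|\,\sqrt{1-a_z^2}\;|w|\le2\eta.
\label{eq:pole}
\end{equation}
\end{lemma}
\begin{proof}
With $d(t)$ as in~\eqref{eq:during}, we have $|d(0)|,|d(\gamma)|\le\eta/2$ and
\[
 d(\gamma)-e^{\ii\gamma}d(0)=-2\ii\sin\gamma\,\psi_{00}\psi_{11},\qquad
 d(\gamma)-e^{-\ii\gamma}d(0)=-2\ii\sin\gamma\,\psi_{01}\psi_{10}.
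\]
Thus $M=\max\{|\psi_{00}\psi_{11}|,|\psi_{01}\psi_{10}|\}$ satisfies $|\sin\gamma|\,M\le\eta/2$.

Let $P_{ij}=|\psi_{ij}|^2$, with marginals $p_i=\sum_jP_{ij}$ and $q_j=\sum_iP_{ij}$, and let $D=P_{00}P_{11}-P_{01}P_{10}$. Expanding gives $p_iq_j=P_{ij}-(-1)^{i+j}D$. If $D\ge0$, then $(p_0q_0)(p_1q_1)\le P_{00}P_{11}$. If $D<0$, then $(p_0q_1)(p_1q_0)\le P_{01}P_{10}$. In both cases
\[
 \sqrt{1-a_z^2}\;|w|\le\sqrt{1-a_z^2}\sqrt{1-b_z^2}=4\sqrt{p_0p_1q_0q_1}\le4M.\qedhere
\]
\end{proof}

\subsection{Distance from product functions}
\begin{restatement}{Theorem}{thm:lower}
Every circuit satisfies $\dist(f,\Prod)\le\eta+30\eta\min\{2^m,mL,me^{2P_E}\}$.
\end{restatement}
\begin{proof}
Fix $x_2$. At each stage of the circuit, let $\Delta$ be the diameter and $\mathcal L$ the length of the curve $x_1\mapsto b(x_1)$, $x_1\in I_1$. Both are initially zero. Gates on the first qubit leave $b$ unchanged, and gates on the second qubit apply a rotation that does not depend on $x_1$. Only the gates $R_{ZZ}(\gamma)$ can therefore change $\Delta$ or $\mathcal L$.

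We first bound the diameter. Let $O_\pm$ be the rotations by $\pm\gamma$ about the $z$ axis. At each input choose the sign of $a_z$, arbitrarily if $a_z=0$. By \eqref{eq:connected}--\eqref{eq:pole} and $1-|a_z|\le(1-a_z^2)^{1/2}$,
\[
 \|b^+-O_\pm b\|\le|\sin\gamma|\,(1-|a_z|)\,|w|+\eta\le3\eta.
\]
If two inputs $x,x'\in I_1$ have the same sign, then $\|b^+(x)-b^+(x')\|\le\Delta+6\eta$. If their signs differ, $a_z$ vanishes at some point $x_0$ between them. There~\eqref{eq:pole} gives
\[
 \|(O_+-O_-)\,b(x_0)\|=2|\sin\gamma|\,|w(x_0)|\le4\eta.
\]
Passing through $b(x_0)$, we find $\|O_+b(x)-O_-b(x')\|\le2\Delta+4\eta$. Since $|w(x')|\le|w(x_0)|+\Delta$, we also have
\[
 \|O_+b(x)-O_-b(x')\|\le\Delta+2|\sin\gamma|\,|w(x')|\le(1+2|\sin\gamma|)\Delta+4\eta.
\]
In all cases $\Delta^+\le\min\{2,\,1+2|\sin\gamma|\}\,\Delta+10\eta$. At the end of the circuit, therefore,
\begin{equation}
 \Delta\le10\,\eta\min\{2^m,\ me^{2P_E}\}.
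\label{eq:diameter}
\end{equation}

We next bound the length. We may assume $L_1\ge1$, since otherwise the curve is a point. The coefficient of $w$ in~\eqref{eq:update} has modulus at most one, so differentiating with respect to $x_1$ gives
\begin{equation}
 \|(b^+)'\|\le\|b'\|+|\sin\gamma|\,|a_z'|\,|w|+|\kappa'|.
\label{eq:speed}
\end{equation}
Every expectation value is a trigonometric polynomial of degree at most $L_1$ in $x_1$, and $|a_z|\le1$ for all real $x_1$. The Bernstein--Szeg\H o inequality~\cite[Chap.~4]{DeVoreLorentz} states that such a polynomial satisfies $|a_z'|\le L_1(1-a_z^2)^{1/2}$. By~\eqref{eq:pole}, the second term in~\eqref{eq:speed} is at most $2\eta L_1$ on $I_1$, and its integral is at most $2\pi\eta L_1$.

The real and imaginary parts of $\kappa$ have degree at most $2L_1$. Each of them is therefore monotone on the pieces of a partition of $I_1$ into at most $4L_1+1\le5L_1$ intervals, and it varies by at most $2\eta$ on each piece. Hence $\int_{I_1}|\kappa'|\le20\eta L_1$. Together these estimates give $\mathcal L^+\le\mathcal L+27\eta L_1$, and at the end of the circuit
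\begin{equation}
 \Delta\le\mathcal L\le27\,\eta\,mL_1.
\label{eq:length}
\end{equation}

By symmetry, the curves $x_2\mapsto a(x_1,x_2)$ obey \eqref{eq:diameter} and \eqref{eq:length} with $L_2$ in place of $L_1$. Fix an input $(x_1^0,x_2^0)$. For the final state, the function $a_z(x_1,x_2^0)\,b_z(x_1^0,x_2)$ lies in $\Prod$. It differs from $a_z(x_1,x_2)\,b_z(x_1,x_2)$ by at most the sum of two diameters, one for each qubit. The latter function differs from $f$ by at most $\eta$, by~\eqref{eq:connected}. Since $L_1+L_2=L$, the theorem follows.
\end{proof}

\subsection{Fixed depth}
\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Suppose that a sequence of such circuits has $\eta\to0$. After passing to a subsequence, all of them have the same sequence of encoding gates. These are separated by constant blocks $W_0,\ldots,W_L\in\mathrm U(4)$. Running a block in continuous time gives a path from $\id$ to $W_j$, along which the entanglement is at most $\sqrt2\,\eta$ by~\eqref{eq:during}. Along a further subsequence the blocks converge, and the images of the paths converge in the Hausdorff metric to connected compact sets $\mathcal W_j$. The limiting blocks define a circuit with $\|f-g\|_\infty\le\varepsilon$. Each $\mathcal W_j$ contains $\id$ and the $j$th block, and all its elements map the state entering that block to a product state, at every input.

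We show by induction that the state entering each block has the form $\alpha(x_1)\otimes\beta(x_2)$ with continuous factors. Let $A$ and $B$ be the spans of the values of $\alpha$ and $\beta$. If a span has dimension two, then by continuity the corresponding factor takes infinitely many pairwise nonproportional values. For $W\in\mathcal W_j$, the determinant in~\eqref{eq:E} of $W(\alpha\otimes\beta)$ is a quadratic form in each factor. It therefore vanishes on all of $A\times B$. There are three cases.

If $\dim A=\dim B=2$, then $W$ preserves product vectors. Such a unitary is either local or a local gate times SWAP~\cite{Brylinski}. These two classes are disjoint and compact, so by connectedness $W$ is local.

If $\dim A=2$ and $\dim B=1$, then $W(A\otimes B)$ is a two-dimensional space of product vectors. It has the form $\mathbb C^2\otimes\beta'$ or $\alpha'\otimes\mathbb C^2$. These two families are again disjoint and compact, so the first form holds throughout $\mathcal W_j$. Thus $W$ agrees with a local gate on $A\otimes B$. The case with the dimensions exchanged is symmetric.

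If both dimensions are one, $W$ maps one product vector to another and again agrees with a local gate on $A\otimes B$.

Every block can thus be replaced by a local gate without changing the state. This completes the induction and shows that $f\in\Prod$, contradicting $\varepsilon<\dist(g,\Prod)$.
\end{proof}

\section{Short interactions}
\label{app:weak}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By the Stone--Weierstrass theorem there is a finite sum $h=\sum_lc_l\cos\vartheta_l\cos\vartheta_l'$ within $\varepsilon/2$ of $\arccos g$, where $\vartheta_l=k_lx_1+\phi_l$ and $\vartheta_l'=k_l'x_2+\phi_l'$ with integers $k_l,k_l'$. For $\sigma=\pm1$ put
\[
 A_{l,\sigma}=R_y(\sigma\vartheta_l)\,Z\,R_y(-\sigma\vartheta_l),\qquad
 B_{l,\sigma}=R_z(\sigma\vartheta_l')\,Y\,R_z(-\sigma\vartheta_l').
\]
Then $\sum_{\sigma,\sigma'}A_{l,\sigma}\otimes B_{l,\sigma'}=4\cos\vartheta_l\cos\vartheta_l'\,Z\otimes Y$. For a positive integer $M$, the gate $\exp(-\ii c_lA_{l,\sigma}\otimes B_{l,\sigma'}/(8M))$ is $R_{ZZ}(c_l/(4M))$ conjugated by local circuits with $O(1)$ encoding calls. The product of these gates over $l,\sigma,\sigma'$ is $e^{-\ii hZ\otimes Y/(2M)}+O(M^{-2})$.

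Repeat this product $M$ times. After each of the conjugated gates, the state is within $O(1/M)$ of $\ket0\otimes R_y(th)\ket0$ for some $t\in[0,1]$. Hence $\eta=O(1/M)$ and $f=\cos h+O(1/M)$. Moreover $T=O(M)$ and $P_E\le P_0=\sum_l|c_l|$.
\end{proof}

\section{Unfolding}
\label{app:halving}
Let $\bar x\in[0,1]$ be the increasing affine rescaling of $x_1\in I_1$, and let $u\in[1,2]$ be that of $x_2\in I_2$. In this appendix, identities between states hold up to a phase.

\subsection{Chains on the Bloch sphere}
A \emph{chain} with $J$ links is specified by smooth functions $\lambda:I_2\to(0,1)$ and $h_0:I_2\to\mathbb R$ and by constant angles $\phi_1,\ldots,\phi_J$. Its frames and its points are
\begin{equation}
\begin{gathered}
 G_0=R_y(h_0),\qquad G_j=G_{j-1}R_z(\phi_j)R_y(\lambda),\\
 \Gamma(j-1+t,x_2)=G_{j-1}R_z(\phi_j)R_y(t\lambda)\ket0\qquad(1\le j\le J,\ 0\le t\le1).
\end{gathered}
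\label{eq:chain}
\end{equation}
For fixed $x_2$, the Bloch vector of $\Gamma(s,x_2)$, $0\le s\le J$, runs at speed $\lambda(x_2)$ along a spherical polygon with turning angles $\phi_j$. We call its $z$ component the \emph{height} $H(s,x_2)$.

\begin{lemma}[Chains are universal]
\label{lem:chain}
For every target $g$ and $\varepsilon>0$ there is a chain with $|H(J\bar x,x_2)-g(x_1,x_2)|\le\varepsilon$ on $I_1\times I_2$.
\end{lemma}
\begin{proof}
A \emph{word} is a product of constant gates $R_z(\phi)$ and links $R_y(\lambda)$. Inverses of words are words, because $R_y(-\lambda)=R_z(\pi)R_y(\lambda)R_z(-\pi)$. A word defines a chain with the points $G_0P\ket0$, where $P$ runs through its left factors, including those that end in a partial link. We call these left factors prefixes.

We first build words that approximate small rotations about the $y$ axis. Let $N$ be a large multiple of four. Put $\omega=\pi/2+u/N^2$ and define $\lambda>0$ by $\cos(\lambda/2)=\sqrt2\cos(\omega/2)$. Then $\lambda$ is smooth in $u$ and
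\[
 \lambda=2\sqrt u/N+O(N^{-3}).
\]
The word $Q=R_z(\pi/2)R_y(\lambda)$ has trace $\sqrt2\cos(\lambda/2)=2\cos(\omega/2)$. It is therefore a rotation by the angle $\omega$, about an axis within $O(1/N)$ of the $z$ axis. Its powers are rotations about the same axis, so
\begin{equation}
 Q^j=R_z(j\omega)+O(1/N)\qquad\text{uniformly in }j\in\mathbb Z.
\label{eq:powers}
\end{equation}
Fix an integer $k\ge0$ and an angle $\phi$, and put $\vartheta=ku+\phi$. Since $N^2\pi/2$ is a multiple of $4\pi$, the word $A=Q^{kN^2}R_z(\phi)$ equals $R_z(\vartheta)+O(1/N)$. Hence $AYA^\dagger+A^\dagger YA=2\cos\vartheta\,Y+O(1/N)$, and
\begin{equation}
 W_{k,\phi}=\bigl(AR_y(\lambda)A^\dagger\bigr)\bigl(A^\dagger R_y(\lambda)A\bigr)
 =R_y\Bigl(\frac{4\sqrt u\,\cos\vartheta}{N}\Bigr)+O(N^{-2}).
\label{eq:step}
\end{equation}
This word has an even number of links. It is a product of boundedly many powers of $Q$, links and gates $R_z$. By~\eqref{eq:powers}, each of its prefixes is within $O(1/N)$ of a diagonal gate.

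We now assemble these words. Write $h(\bar x,u)=\arccos g$. Choose $q$ such that $h$ varies by at most $\varepsilon/4$ when $\bar x$ varies by at most $1/q$. Choose a smooth $h_0$ within $\varepsilon/4$ of $h(0,\cdot)$. Every real trigonometric polynomial is a finite sum of terms $\cos(ku+\phi)$ of amplitude one, since two such terms add up to a cosine of any amplitude in $[0,2]$. Trigonometric polynomials are dense in $C[1,2]$. For $i=1,\ldots,q$ we can therefore choose a finite sum
\[
 d_i(u)=4\sqrt u\,\sum_l\cos(k_{il}u+\phi_{il})
\]
within $\varepsilon/(4q)$ of $h(i/q,u)-h((i-1)/q,u)$. None of these choices depends on $N$.

By~\eqref{eq:step}, the word $C_i=\prod_lW_{k_{il},\phi_{il}}$ equals $R_y(d_i/N)+O(N^{-2})$, and its prefixes are within $O(1/N)$ of diagonal gates. Consider the word $C_1^NC_2^N\cdots C_q^N$. Append pairs $R_y(\lambda)R_y(-\lambda)$ to the blocks $C_i^N$ until all blocks have the same positive number of links. Then $J\bar x$ lies in the $i$th block when $\bar x\in[(i-1)/q,i/q]$. Up to a phase, every point of this block is within $O(1/N)$ of
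\[
 R_y(h_0+d_1+\cdots+d_{i-1}+t\,d_i)\ket0
\]
for some $t\in[0,1]$. The angle in this expression is within $\varepsilon/2$ of a convex combination of $h((i-1)/q,u)$ and $h(i/q,u)$, and hence within $3\varepsilon/4$ of $h(\bar x,u)$. Taking cosines and choosing $N$ large proves the lemma.
\end{proof}

\subsection{Pivots}
Fix a chain and an integer $n\ge1$. We reparametrize the chain so that it pauses at every multiple of $2^{-n}$. Let $S:\mathbb R\to\mathbb R$ be a fixed smooth nondecreasing function with $S(t+1)=S(t)+1$ that vanishes exactly on $[-1/4,1/4]$. Put
\[
 s(x_1)=2^{-n}S(2^nJ\bar x)\in[0,J].
\]
Then $|s(x_1)-J\bar x|\le2^{-n}$. For $p\in2^{-n}\mathbb Z$, we have $s(x_1)=p$ exactly on the \emph{plateau} $|J\bar x-p|\le2^{-n}/4$.

\begin{lemma}[Pivot]
\label{lem:pivot}
Let the state be $\ket0\otimes\Phi(s(x_1),x_2)$. Let $\Sigma\subseteq[0,J]$ be a union of intervals with endpoints in $2^{-n}\mathbb Z$. Suppose that there is a gate $V(x_2)$ with $\Phi(p,x_2)=V(x_2)\ket0$ at every boundary point $p\in(0,J)$ of $\Sigma$. For any constant $\alpha$, there is a circuit that applies $VR_z(\alpha)V^\dagger$ to $\Phi(s,x_2)$ for $s\in\Sigma$, leaves the state unchanged for $s\notin\Sigma$, and passes only through product states. Besides constant local gates, it uses one $R_{ZZ}$ gate, the gates $V$ and $V^\dagger$, and two rotations of scale $2^n$.
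\end{lemma}
\begin{proof}
Smoothing the indicator function of $J\bar x\in\Sigma$ gives a function $c(x_1)$ of scale $2^n$ that equals the indicator function of $s(x_1)\in\Sigma$ outside the plateaus of the boundary points. Apply $R_y(\pi c)\otimes V^\dagger$, then $\diag(1,1,1,e^{\ii\alpha})$, and then $R_y(-\pi c)\otimes V$. The middle gate is $R_{ZZ}(-\alpha/2)$ times diagonal local gates.

Outside those plateaus the first qubit enters the middle gate in the basis state $\ket c$, and the circuit acts as claimed. On those plateaus the second qubit enters it in $\ket0$, so the circuit does nothing. This is also as claimed, since $VR_z(\alpha)V^\dagger$ fixes $V\ket0$ up to a phase. In both cases one qubit is in a basis state when the $R_{ZZ}$ gate acts, and the state remains a product.
\end{proof}

Let $\Lambda_k(s)=\dist(s,2^{1-k}\mathbb Z)$ be the zigzag of height $2^{-k}$. Define
\begin{equation}
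 F(x_1)=2^n\Lambda_n(s(x_1)),\qquad
 \psi_{\mathrm{fold}}=\ket0\otimes R_y\bigl(2^{-n}\lambda(x_2)F(x_1)\bigr)\ket0.
\label{eq:folded}
\end{equation}
We have $F=(\Lambda_0\circ S)(2^nJ\bar x)$. The function $\Lambda_0\circ S$ is periodic. It is also smooth, because it is constant near the integers and equals $\pm S$ plus a constant between them. Thus $F$ has scale $2^n$ and takes values in $[0,1]$.

\begin{lemma}[Unfolding]
\label{lem:unfold}
An ideal circuit with $n+J-1$ two-qubit gates and $O(n)$ rotations of scale $2^n$ maps $\psi_{\mathrm{fold}}$ to $\ket0\otimes\Gamma(s(x_1),x_2)$ and passes only through product states.
\end{lemma}
\begin{proof}
For $k=n,\ldots,1$ in turn, suppose that $\Phi(s,x_2)=R_y(\lambda\Lambda_k(s))\ket0$. Let $\Sigma=\{s:\Lambda_{k-1}(s)\ge2^{-k}\}$. We have $\Lambda_{k-1}=2^{1-k}-\Lambda_k$ on $\Sigma$ and $\Lambda_{k-1}=\Lambda_k$ elsewhere. The boundary points of $\Sigma$ in $(0,J)$ are the odd multiples of $2^{-k}$, where $\Lambda_k=2^{-k}$. Lemma~\ref{lem:pivot} therefore applies with $V=R_y(2^{-k}\lambda)$ and $\alpha=\pi$. The gate $VR_z(\pi)V^\dagger$ maps $R_y(\theta)\ket0$ to $R_y(2^{1-k}\lambda-\theta)\ket0$, so this pivot replaces $\Lambda_k$ by $\Lambda_{k-1}$.

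After $n$ pivots, $\Phi(s,x_2)=R_y(\lambda\Lambda_0(s))\ket0$. This is the chain~\eqref{eq:chain} with $h_0=0$, $\phi_1=0$ and $\phi_2=\cdots=\phi_J=\pi$. In any chain, adding $\alpha$ to $\phi_j$ applies $G_{j-1}R_z(\alpha)G_{j-1}^\dagger$ to the points with $s\ge j-1$ and leaves the others fixed. The point at $s=j-1$ is $G_{j-1}\ket0$. This change is therefore a pivot with $\Sigma=[j-1,J]$ and $V=G_{j-1}$, where $V$ contains at most $J$ rotations that depend on $x_2$. With $J-1$ such pivots we set $\phi_2,\ldots,\phi_J$ to their required values. The gate $R_y(h_0)R_z(\phi_1)$ on the second qubit completes the chain.
\end{proof}

\subsection{The number of two-qubit gates}
\begin{restatement}{Theorem}{thm:halving}
For every target $g$, all $\varepsilon,\delta>0$ and all sufficiently small $\nu$, some circuit has $\|f-g\|_\infty\le\varepsilon$, $\eta\le\nu$, $m\le\log_2(1/\nu)+O(1)$ and $L=O(\nu^{-1-\delta})$.
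\end{restatement}
\begin{proof}
Take the chain of Lemma~\ref{lem:chain} for the error $\varepsilon/2$. Its height is $1$-Lipschitz in $s$. On the input $\psi_{\mathrm{fold}}$, the circuit of Lemma~\ref{lem:unfold} therefore has an output within $\varepsilon/2+2^{-n}$ of $g$.

Run the same circuit on $\ket{00}$. Since $\|\psi_{\mathrm{fold}}-\ket{00}\|\le2^{-n-1}$, every intermediate state is within $2^{-n-1}$ of a product state. By~\eqref{eq:lipschitz} the peak entanglement is at most $2^{-n}$, and the output changes by at most $2^{-n}$. Finally, synthesize each rotation with accuracy $4^{-n}$, using Lemma~\ref{lem:synthesis} with the exponent $\delta/4$. For large $n$ the resulting circuit has
\[
 \|f-g\|_\infty\le\varepsilon,\qquad\eta\le2^{1-n},\qquad m=n+J-1,\qquad L=O\bigl(n\,2^{n(1+\delta/2)}\bigr).
\]
Choose $n=\lceil\log_2(2/\nu)\rceil$.
\end{proof}

\paragraph{Relation to other constructions.}
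Rotating the tail of a chain about one of its vertices is the elementary move of the pivot algorithm for self-avoiding walks~\cite{MadrasSokal}, from which we take the name. Producing a prescribed dependence on a parameter from Fourier series of small rotations is a technique of ensemble control~\cite{LiKhaneja,PryorKhaneja}. The averaging over two opposite conjugations in~\eqref{eq:step} and Appendix~\ref{app:weak} also appears in the universality proof of Ref.~\cite[App.~E.1]{ShayaPira}. Lemma~\ref{lem:chain} has the additional requirement that every prefix must be controlled, because every prefix is the output at some value of $x_1$.

\section{Sliding}
\label{app:tradeoff}
For real $\xi$ and $t$, write $\Psi(\xi,t)=R_y(\xi)\ket0\otimes R_y(2t)\ket0$. The function $\lambda(x_2)\in(0,1)$ is the link length of the chosen chain.

\begin{lemma}[Slide]
\label{lem:slide}
Let $0<B\le\sqrt\nu\le1$ and $M=\lceil B/\nu\rceil$. There is an ideal circuit that does not depend on $x_1$ and that, for every $\xi$, maps $\Psi(\xi,B\lambda\cos\xi)$ to $\Psi(\xi,B\lambda\sin\xi)+O(\nu)$ through states of entanglement $O(\nu)$. It has $3M$ two-qubit gates, of total power $O(1)$, and $O(M)$ rotations of scale one.
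\end{lemma}
\begin{proof}
Put $v=R_y(\xi)\ket0$ and $\Omega=-\ii Y$, so that $\Omega\ket0=\ket1$. We have $Xv=\sin\xi\,v+\cos\xi\,\Omega v$ and $Zv=\cos\xi\,v-\sin\xi\,\Omega v$. The reflection $X_\theta=\cos\theta\,X-\sin\theta\,Z$ therefore satisfies
\begin{equation}
 X_\theta v=\sin(\xi-\theta)\,v+\cos(\xi-\theta)\,\Omega v.
\label{eq:reflection}
\end{equation}
We follow the product vectors
\[
 \varphi_\theta=v\otimes\bigl(\ket0+B\lambda\cos(\xi-\theta)\ket1\bigr),\qquad0\le\theta\le\pi/2.
\]
The vectors $\varphi_0$ and $\varphi_{\pi/2}$ are within $O(B^2)$ of the initial and the desired final state.

Let $\tau=\pi/(2M)$, $\chi=\arccos\lambda(x_2)$ and $\Omega_\pm=R_z(\pm\chi)\,\Omega\,R_z(\mp\chi)$. Then $\Omega_++\Omega_-=2\lambda\Omega$. For $\theta=0,\tau,\ldots,(M-1)\tau$, apply the three gates
\[
 \exp\bigl(-\tau\,\Omega\otimes\proj1\bigr),\qquad
 \exp\bigl(\tfrac12\tau B\,X_\theta\otimes\Omega_+\bigr),\qquad
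 \exp\bigl(\tfrac12\tau B\,X_\theta\otimes\Omega_-\bigr).
\]
Up to constant local gates and the rotations $R_z(\pm\chi)$, these are $R_{ZZ}(\tau)$, $R_{ZZ}(\tau B)$ and $R_{ZZ}(\tau B)$. This gives the stated counts and a total power of at most $3\pi/2$.

Applied to $\varphi_\theta$, the first gate adds
\[
 -\tau B\lambda\cos(\xi-\theta)\,\Omega v\otimes\ket1+O(\tau^2B).
\]
The other two gates act on a vector $v\otimes\ket0+O(B)$, and together they add
\[
 \tau B\lambda\,X_\theta v\otimes\ket1+O(\tau B^2).
\]
By~\eqref{eq:reflection} the terms containing $\Omega v$ cancel. What remains is $\tau B\lambda\sin(\xi-\theta)\,v\otimes\ket1=\tau\,\partial_\theta\varphi_\theta$. One step thus maps $\varphi_\theta$ to $\varphi_{\theta+\tau}+O(\tau^2B+\tau B^2)$.

Over at most $M$ steps the errors add up to $O(\tau B+B^2)$. This is $O(\nu)$, because $\tau B\le\pi\nu/2$ and $B^2\le\nu$. Within a step, each of the three gates moves $\varphi_\theta$ by $O(\tau B)=O(\nu)$. Up to local gates, every state is therefore within $O(\nu)$ of a product vector, and~\eqref{eq:lipschitz} bounds its entanglement.
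\end{proof}

\begin{restatement}{Theorem}{thm:tradeoff}
For every target $g$, all $\varepsilon,\delta>0$, $0<\mu\le1/2$ and all sufficiently small $\nu$, some circuit has $\|f-g\|_\infty\le\varepsilon$, $\eta\le\nu$, $m=O(\nu^{-\mu})$, $L=O(\nu^{-(1-\mu)-\delta})$ and $P_E=O(\log(1/\nu))$.
\end{restatement}
\begin{proof}
Take the chain of Lemma~\ref{lem:chain} for the error $\varepsilon/2$. Put $\rho=\nu^\delta$, and let $\nu$ be so small that $\rho\le1/2$. Choose $n$ such that $\beta=2^{-n-1}$ satisfies
\[
 \tfrac12\rho\,\nu^{1-\mu}<\beta\le\rho\,\nu^{1-\mu}.
\]
The folded state~\eqref{eq:folded} is $\Psi(0,\beta\lambda F)$. We prepare it from $\ket{00}$ in $r=\lceil1/\delta\rceil$ stages.

Starting from $F_0=F$, define
\[
 \beta_k=\rho^k\beta,\qquad\xi_k=\arcsin(\rho F_k),\qquad
 F_{k+1}=\frac{1-\cos\xi_k}{\rho^2}=\frac{F_k^2}{1+\sqrt{1-\rho^2F_k^2}}.
\]
All $F_k$ take values in $[0,1]$. For $k\le r$, the functions $F_k$ and $\xi_k$ arise from $F$ by a bounded number of compositions with smooth maps whose derivatives are bounded uniformly in $\rho\le1/2$. They therefore have scale $2^n$.

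Suppose that the state is $\Psi(0,\beta_{k+1}\lambda F_{k+1})$. Put $B=\beta_k/\rho$, so that $B\le\nu^{1-\mu}\le\sqrt\nu$ and $\beta_{k+1}=B\rho^2$. Apply $Z$ to the second qubit, which reverses the sign of its angle, and then apply $R_y(\xi_k(x_1))\otimes R_y(2B\lambda(x_2))$. The state becomes
\[
 \Psi\bigl(\xi_k,\,B\lambda(1-\rho^2F_{k+1})\bigr)=\Psi(\xi_k,B\lambda\cos\xi_k).
\]
Now apply Lemma~\ref{lem:slide} and undo the rotation of the first qubit. Since $B\sin\xi_k=\beta_kF_k$, the result is $\Psi(0,\beta_k\lambda F_k)+O(\nu)$.

We have $\beta_r\le\nu$, so $\ket{00}$ is within $\nu$ of $\Psi(0,\beta_r\lambda F_r)$. Running the stages $k=r-1,\ldots,0$ on $\ket{00}$ therefore prepares $\psi_{\mathrm{fold}}+O(\nu)$, through states of entanglement $O(\nu)$. Append the circuit of Lemma~\ref{lem:unfold}. The whole ideal circuit has peak entanglement $O(\nu)$, and its output is within $\varepsilon/2+2^{-n}+O(\nu)$ of $g$.

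It remains to count. The $r$ slides use $O(\nu^{-\mu})$ two-qubit gates, of total power $O(1)$. The unfolding uses $n+J-1=O(\log(1/\nu))$ more. This gives the bounds on $m$ and $P_E$. There are $O(\nu^{-\mu})$ rotations of scale one and $O(\log(1/\nu))$ rotations of scale $2^n=O(\nu^{-(1-\mu)-\delta})$. Synthesizing each with accuracy $\nu^2$ adds a total error $O(\nu)$. Since $\mu\le1-\mu$, Lemma~\ref{lem:synthesis} gives
\[
 L=O\Bigl(\bigl(\nu^{-\mu}+\nu^{-(1-\mu)-\delta}\log(1/\nu)\bigr)\,\nu^{-2\delta}\Bigr)=O\bigl(\nu^{-(1-\mu)-4\delta}\bigr).
\]
Replacing $\delta$ by $\delta/4$ and $\nu$ by a small constant multiple of $\nu$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PerezSalinas}
A.~P\'erez-Salinas, A.~Cervera-Lierta, E.~Gil-Fuster and J.~I. Latorre.
Data re-uploading for a universal quantum classifier.
\emph{Quantum} 4, 226 (2020).

\bibitem{Schuld}
M.~Schuld, R.~Sweke and J.~J. Meyer.
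Effect of data encoding on the expressive power of variational quantum-machine-learning models.
\emph{Phys. Rev. A} 103, 032430 (2021).

\bibitem{Yu}
Z.~Yu, H.~Yao, M.~Li and X.~Wang.
Power and limitations of single-qubit native quantum neural networks.
\emph{Advances in Neural Information Processing Systems} 35 (2022).

\bibitem{ShayaPira}
O.~Shaya and L.~Pira.
Quantum resources constrain function approximation.
arXiv:2611.30789 (2026).

\bibitem{VandenNest}
M.~Van den Nest.
Universal quantum computation with little entanglement.
\emph{Phys. Rev. Lett.} 110, 060504 (2013). arXiv:1204.3107.

\bibitem{GemmerMahler}
J.~Gemmer and G.~Mahler.
Entanglement and the factorization-approximation.
\emph{Eur. Phys. J. D} 17, 385 (2001). arXiv:quant-ph/0109140.

\bibitem{Layden}
D.~Layden, E.~Mart\'in-Mart\'inez and A.~Kempf.
Universal scheme for indirect quantum control.
\emph{Phys. Rev. A} 93, 040301 (2016). arXiv:1506.06749.

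\bibitem{Ballarin}
M.~Ballarin, S.~Mangini, S.~Montangero, C.~Macchiavello and R.~Mengoni.
Entanglement entropy production in quantum neural networks.
\emph{Quantum} 7, 1023 (2023). arXiv:2206.02474.

\bibitem{Bowles}
J.~Bowles, S.~Ahmed and M.~Schuld.
Better than classical? The subtle art of benchmarking quantum machine learning models.
arXiv:2403.07059 (2024).

\bibitem{VidalTarrach}
G.~Vidal and R.~Tarrach.
Robustness of entanglement.
\emph{Phys. Rev. A} 59, 141 (1999).

\bibitem{Steiner}
M.~Steiner.
Generalized robustness of entanglement.
\emph{Phys. Rev. A} 67, 054305 (2003).

\bibitem{DeVoreLorentz}
R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}. Springer (1993).

\bibitem{Haah}
J.~Haah.
Product decomposition of periodic functions in quantum signal processing.
\emph{Quantum} 3, 190 (2019).

\bibitem{Brylinski}
J.-L. Brylinski and R.~Brylinski.
Universal quantum gates.
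In \emph{Mathematics of Quantum Computation}, Chapman \& Hall/CRC (2002).

\bibitem{MadrasSokal}
N.~Madras and A.~D. Sokal.
The pivot algorithm: a highly efficient Monte Carlo method for the self-avoiding walk.
\emph{J. Stat. Phys.} 50, 109 (1988).

\bibitem{LiKhaneja}
J.-S. Li and N.~Khaneja.
Control of inhomogeneous quantum ensembles.
\emph{Phys. Rev. A} 73, 030302 (2006).

\bibitem{PryorKhaneja}
B.~Pryor and N.~Khaneja.
Fourier decompositions and pulse sequence design algorithms for nuclear magnetic resonance in inhomogeneous fields.
\emph{J. Chem. Phys.} 125, 194111 (2006).

\end{thebibliography}

\end{document}
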